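# How ill-posed is the identification of radial interaction kernels in mean-field equations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang and Lu showed that recovering an interaction kernel from a solution of a mean-field equation requires inverting a compact operator, in either an unweighted or a data-weighted $L^2$ space. We determine exactly how slowly the eigenvalues of this operator can decay, for radial kernels on $\mathbb R^d$ and bounded, compactly supported initial densities. Without diffusion, a nonincreasing sequence $(a_n)$ eventually lies below the eigenvalues for some solution if and only if $\sum n^{d-1}a_n<\infty$ in the unweighted space, and if and only if $\sum a_n<\infty$ in the weighted space. With diffusion, the criterion is $\sum n^{d+1}a_n<\infty$ in both spaces. For measure-valued data, no weight gives coercivity if the data vanish on sets of dimension $\lfloor (d-1)/2\rfloor$. This threshold is sharp: for $d\ge3$ we construct atomless solutions whose weighted operator has condition number arbitrarily close to one on kernels supported beyond a prescribed radius.

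**Keywords:** mean-field equations, degree of ill-posedness, coercivity, exploration measure, inverse problem.

## 1 Introduction

Many models of collective motion are specified by one function of one variable, the radial interaction kernel. Estimating it from observations has become an active subject [3, 9, 12], in part because the unknown stays one-dimensional whatever the dimension $d$ of the space.

The theory depends on the number $N$ of particles. For fixed $N$, a coercivity condition makes the problem well-posed [11], and the minimax rate does not depend on $d$ [16]. However, the general lower bound on the coercivity constant is of order $1/N$. For the mean-field equation, Lang and Lu [10] characterized identifiability through an operator of inversion on two spaces, one unweighted and one weighted by an exploration measure. They proved that both operators are Hilbert–Schmidt for bounded continuous data with bounded support. They found numerically, for $d=1$, that the weighted space performs better, and they left measure-valued data to future work.

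These results do not say how severe the ill-posedness must be. Later work established ill-posedness for another loss functional [7], and derived minimax rates under an assumed spectral decay [17]. Logarithmic lower bounds are known in a stationary one-dimensional model [2]. For periodic potentials, rough initial data give polynomial rates through the behavior at short times [1, 14], an idea we use in Section 4.2. To our knowledge, neither the slowest possible spectral decay nor the possibility of coercivity without atoms had been determined.

This study settles both questions for radial kernels. For bounded data, Table 1 gives necessary and sufficient conditions. Without diffusion, the weight can remove the entire dependence on $d$. With any positive diffusion it cannot, and both operators have eigenvalues $o(n^{-d-2})$.

*Table 1: Attainable eigenvalue sequences for bounded data.*

| Diffusion | Unweighted space | Weighted space |
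|---|---|---|
| $\nu=0$ | $\sum n^{d-1}a_n<\infty$ | $\sum a_n<\infty$ |
| $\nu>0$ | $\sum n^{d+1}a_n<\infty$ | $\sum n^{d+1}a_n<\infty$ |

For measure-valued data, coercivity is a central hypothesis in [3]. We find the largest dimension of the data at which it can hold on an interval of distances. In particular, a continuum of particles does not by itself force ill-posedness.

Section 2 states the results. Section 3 proves the upper bounds and Section 4 shows that they are sharp. Section 5 treats measure-valued data, and Section 6 gives consequences for estimation. The appendix collects standard tools.

Below, $c,C$ denote positive constants, $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$, and $\mathbf e$ is the first coordinate vector. The singular values of an operator $A$ are $s_1(A)\ge s_2(A)\ge\cdots$.

## 2 Main results

For $\phi:(0,\infty)\to\mathbb R$, let $K_\phi(x)=\phi(|x|)x/|x|$ and $K_\phi(0)=0$. Consider
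$$
\partial_tu=\nu\Delta u+\operatorname{div}[u\,(K*u)],\qquad x\in\mathbb R^d,\quad t\in[0,T], \tag{2.1}
$$
where $\nu\ge0$ and the true kernel $K=K_{\phi_{true}}$ belongs to $C_b^2(\mathbb R^d;\mathbb R^d)$. The solution $u_t$ is the law of the process
$$dX_t=-(K*u_t)(X_t)\,dt+\sqrt{2\nu}\,dB_t,$$
which exists and is unique for every initial law [15]. We identify measures with their densities when these exist.

### 2.1 The operators of inversion

Up to an additive constant, the loss functional of [9, 10] is $Q(\phi-\phi_{true})$, where
$$
Q(\phi)=\frac1T\int_0^T\!\!\int_{\mathbb R^d}|K_\phi*u_t|^2\,du_t\,dt .
$$
Let $X'$ be an independent copy of $X$. The *exploration measure* $\rho$ is the average over $t\in[0,T]$ of the law of $|X_t-X_t'|$. Jensen's inequality gives $Q(\phi)\le\|\phi\|_{L^2_\rho}^2$. Set
$$
\lambda_n=\sup_{\dim V=n}\ \min_{0\ne\phi\in V}\frac{Q(\phi)}{\|\phi\|^2_{L^2}},\qquad
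\gamma_n=\sup_{\dim V=n}\ \min_{0\ne\phi\in V}\frac{Q(\phi)}{\|\phi\|^2_{L^2_\rho}}, \tag{2.2}
$$
with $V\subset L^2(0,\infty)$ and $V\subset L^2_\rho$ respectively. In the compact case, these are the eigenvalues of the operators $\mathcal L_{\overline G_T}$ and $\mathcal L_{\overline R_T}$ of [10]. If $\rho$ has a bounded density, then
$$\lambda_n\le\|\rho\|_\infty\gamma_n. \tag{2.3}$$

### 2.2 Bounded data

**Assumption 2.1.** The initial law $u_0$ has a bounded density with compact support.

When $\nu=0$, the flow preserves boundedness, compact support and continuity. Thus a continuous $u_0$ gives data in the class of [10, Assumption 2.1]. When $\nu>0$, the solution becomes positive everywhere (Lemma A.2), so we work on the whole half-line of distances.

In the next two theorems, $(a_n)$ is any positive nonincreasing sequence.

**Theorem 2.2 (Without diffusion).** *Let $\nu=0$.*

*(a) If $u\le C_u$ and $\rho$ is supported in $[0,R]$ with $R\ge1$, then*
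$$\sum_n n^{d-1}\lambda_n\le C_dR^{2d-1}C_u^2,\qquad \sum_n\gamma_n\le |B_R|\,C_u .$$

*Conversely, let $K(x)=x$ for $|x|\le10\sqrt d$.*

*(b) If $\sum n^{d-1}a_n<\infty$, some continuous $u_0$ satisfying Assumption 2.1 gives $\lambda_n\ge a_n$ for all large $n$.*

*(c) If $\sum a_n<\infty$, some continuous $u_0$ satisfying Assumption 2.1 gives $\gamma_n\ge a_n$ for all large $n$.*

For example, a single solution can have $\gamma_n\ge1/(n\log^2n)$ for large $n$ while $\lambda_n=o(n^{-d})$.

**Theorem 2.3 (With diffusion).** *Let $\nu>0$, and let $K$ be any radial kernel in $C_b^2$.*

*(a) Under Assumption 2.1, $\sum_n n^{d+1}(\lambda_n+\gamma_n)<\infty$.*

*(b) If $\sum n^{d+1}a_n<\infty$, some continuous $u_0$ satisfying Assumption 2.1 gives $\min(\lambda_n,\gamma_n)\ge a_n$ for all large $n$.*

### 2.3 Measure-valued data

**Theorem 2.4 (The dimension threshold for coercivity).** *Let $q=\lfloor(d-1)/2\rfloor$, and allow any initial law.*

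*(a) Suppose that, for almost every $t$, $u_t$ vanishes on Borel sets of Hausdorff dimension at most $q$. Let $I\subset(0,\infty)$ be an open interval. Then no nonzero positive Radon measure $w$ on $I$ satisfies $Q(\phi)\ge\int\phi^2dw$ for all $\phi\in C_c^\infty(I)$.*

*(b) Let $\nu=0$, $d\ge3$ and $L,r_0,\delta>0$. There is an initial law with the following properties for every true kernel with Lipschitz constant at most $L$. The solution satisfies $u_t(B(x,r))\le Cr^q$ for all $t,x,r$. The measure $\rho$ has a density comparable to $r^{-2}$ on $[r_0,\infty)$. Every $\phi\in L^2_\rho$ that vanishes on $[0,r_0)$ satisfies*
$$\big(\tfrac12-\delta\big)\|\phi\|_{L^2_\rho}^2\le Q(\phi)\le\tfrac12\|\phi\|_{L^2_\rho}^2 .$$

*(c) The bound $Q(\phi)\le\frac12\|\phi\|^2_{L^2_\rho}$ holds for all data. If no $u_t$ has an atom, then $Q$ is not coercive on the whole of $L^2_\rho$.*

Part (a) covers all solutions with $\nu>0$, and all atomless solutions in dimensions one and two. By (a) and (c), the exponent $q$ and the constant $\frac12$ in (b) are optimal, and $r_0$ cannot be zero.

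## 3 Upper bounds on the eigenvalues

### 3.1 A smoothing estimate

The dimension enters through the Fourier decay of the surface measure on the sphere, as it does in the theory of distance sets [13]. The basis in the next lemma does not depend on $v$, which lets us sum the estimate over time and space.

**Lemma 3.1.** *Let $s\ge0$, $R\ge1$, and let $I\subset(0,R)$ be an interval. Let $(e_n)_{n\ge1}$ be the orthonormal polynomials of $L^2(I,r^{d-1}dr)$, ordered by degree and extended by zero. Then*
$$\sum_n n^{d-1+2s}\|K_{e_n}*v\|_{L^2(\mathbb R^d)}^2\le C_{d,s}R^{d+2s}\|v\|_{H^s}^2 .$$

*Proof.* Put $J(z)=\int_{\mathbb S^{d-1}}\omega_1\sin(z\omega_1)\,d\omega$ and $k=2\pi|\xi|$. In polar coordinates,
$$\widehat{K_{e_n}}(\xi)=-i\frac{\xi}{|\xi|}\,c_n,\qquad c_n=\int_Ie_n(r)J(kr)r^{d-1}dr .$$
Let $Y=1+kR$. The Bessel function bound $|J(z)|\le C(1+z)^{-(d-1)/2}$ gives
$$\sum_nc_n^2\le C\int_0^R\Big(\frac r{1+kr}\Big)^{d-1}dr\le CR^dY^{1-d}.$$
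All derivatives of $J$ are bounded by $|\mathbb S^{d-1}|$. Comparing $J(k\,\cdot)$ with its Taylor polynomial of degree $M-1$, we get, for $M\ge2eY$,
$$\sum_{n>M}c_n^2\le CR^d\big((kR)^M/M!\big)^2\le CR^d4^{-M}.$$
Splitting the sum at $\lceil2eY\rceil$ yields
$$\sum_n n^{d-1+2s}c_n^2\le CR^dY^{2s}\le CR^{d+2s}(1+k)^{2s}.$$
Multiply by $|\hat v(\xi)|^2$ and integrate. ∎

Define $A\phi(t,x)=(K_\phi*u_t)(x)$, with values in $L^2(T^{-1}du_t\,dt)$. Then $Q(\phi)=\|A\phi\|^2$.

### 3.2 Equations without diffusion

*Proof of Theorem 2.2(a).* Regard $A$ as an operator on $L^2((0,R),r^{d-1}dr)$, so that $\lambda_n\le R^{d-1}s_n(A)^2$. Since $\|u_t\|_2^2\le C_u$, Lemma 3.1 with $s=0$ gives $\sum n^{d-1}Q(e_n)\le CR^dC_u^2$. The first bound follows from (A.2).

The second bound is implicit in [10, Lemma 3.4]. The integral kernel of $A$ with respect to $dr$ has modulus at most
$$p_{t,x}(r)=r^{d-1}\int_{\mathbb S^{d-1}} u_t(x-r\omega)\,d\omega\le C_u|\mathbb S^{d-1}|r^{d-1}.$$
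The average of $p_{t,x}(r)$ under $T^{-1}du_t\,dt$ is $\rho(r)$. The squared Hilbert–Schmidt norm of $A$ on $L^2_\rho$ is at most the average of $\int p_{t,x}^2/\rho\,dr$, and hence at most $C_u|B_R|$. ∎

### 3.3 Equations with diffusion

The energy estimate supplies one more derivative. The remaining difficulty is that the weight $\rho$ is very small at large distances.

*Proof of Theorem 2.3(a).* Let $\beta=1/(4\nu T)$. Convolving the Gaussian bounds of Lemma A.2 gives
$$c\,r^{d-1}e^{-0.55\beta r^2}\le\rho(r)\le Cr^{d-1}e^{-0.45\beta r^2}. \tag{3.1}$$
By (2.3), it suffices to treat $\gamma_n$.

Take a smooth partition of unity $\zeta_j=\zeta(\cdot-j)$, $j\in\mathbb Z^d$, with $\zeta$ supported in the ball $B_D$. The drift $K*u_t$ is bounded, so testing (2.1) against $\zeta_j^2u$ gives
$$\int_0^T\|\zeta_ju_t\|_{H^1}^2dt\le C\sup_{t\le T,\ |y-j|\le D}u_t(y)^2\le Ce^{-1.8\beta y_j^2},\qquad y_j=(|j|-D)_+ .$$

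Let $\phi$ be supported in $I_k=(k-1,k)$. Then $K_\phi*(\zeta_ju_t)(x)$ vanishes unless $k-1-D\le|x-j|\le k+D$. At most $Ck^d$ indices $j$ contribute at each $x$, so
$$Q(\phi)\le Ck^d\sum_je^{-0.9\beta x_{jk}^2}\int_0^T\|K_\phi*(\zeta_ju_t)\|_2^2\,dt,\qquad x_{jk}=(k-|j|-D-1)_+ .$$
We have $x^2+2y^2\ge\frac23(x+y)^2$ and $x_{jk}+y_j\ge k-2D-1$. Therefore
$$0.9\,(x_{jk}^2+2y_j^2)\ge0.58\,(k-2D-1)_+^2+0.06\,y_j^2 .$$
Apply Lemma 3.1 with $s=1$ to the polynomial basis $(e_{k,n})_n$ on $I_k$, and sum over $j$:
$$\sum_nn^{d+1}Q(e_{k,n})\le Ck^{2d+2}e^{-0.57\beta k^2}. \tag{3.2}$$

Define $w(r)=c\,r^{d-1}e^{-0.55\beta k^2}$ on $I_k$, so that $w\le\rho$ by (3.1). The functions $\tilde e_{k,n}=c^{-1/2}e^{0.275\beta k^2}e_{k,n}$ form an orthonormal basis of $L^2_w$. By (3.2), $A$ extends to a Hilbert–Schmidt operator on that space, and $\gamma_n\le s_n(A)^2$.

List the basis in increasing order of $k^2n$. The position of $(k,n)$ is at most $\sum_{l\ge1}k^2n/l^2\le2k^2n$. By (A.2) and (3.2),
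$$\sum_nn^{d+1}\gamma_n\le\sum_{k,n}(2k^2n)^{d+1}Q(\tilde e_{k,n})\le C\sum_kk^{4d+4}e^{-0.02\beta k^2}<\infty .\qquad∎$$

## 4 Data that attain the bounds

### 4.1 Two preliminary steps

Suppose $\sum n^ma_n<\infty$, where $m\ge0$. We first note that *it suffices to prove the lower bound $c\,a_{2n}$ for large $n$, under the extra assumption $a_n\ge n^{-m-2}$.*

Indeed, $\sum_j2^{j(m+1)}a_{2^j}<\infty$ by monotonicity. Choose $L_j\to\infty$ with $\sum_j L_j2^{j(m+1)}a_{2^j}<\infty$, and put
$$a_n'=n^{-m-2}+\sum_{j\ge0:\ 2^{j+2}\ge n}L_ja_{2^j}.$$
This sequence is nonincreasing, $\sum n^ma'_n<\infty$, and $a'_{2n}/a_n\to\infty$. We may therefore replace $a$ by $a'$.

Second, we need continuous profiles with large Fourier coefficients.

**Lemma 4.1.** *For every nonnegative $(c_k)_{k\ge1}\in\ell^2$ there is a continuous 1-periodic $g\ge0$ such that $\|g\|_\infty\le C\|c\|_{\ell^2}$, and $|\hat g(k)|\ge c_{|k|}$ whenever $3\nmid k$.*

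*Proof.* Theorem A.1 gives a continuous $h$ with $|\hat h(l)|\ge2c_{|3l+1|}$ for $l\in\mathbb Z$ and $\|h\|_\infty\le C\|c\|_{\ell^2}$. Put $g(s)=\|h\|_\infty+\operatorname{Re}\big(e^{2\pi is}h(3s)\big)$. Then $|\hat g(\pm(3l+1))|=|\hat h(l)|/2$. ∎

### 4.2 The unweighted space

We use densities that, on a large cube, depend only on $x_1$. The next lemma provides kernels that such densities detect.

**Lemma 4.2.** *There are constants $c,C_1$ and $n$-dimensional spaces $V_n\subset L^2(0,\frac1{12})$ such that, for $\phi\in V_n$ and $\alpha\in[1,2]$,*
$$\sum_{|k|\le C_1n,\ 3\nmid k}|\widehat{K_\phi}(\alpha k\mathbf e)|^2\ge c\,n^{1-d}\|\phi\|_{L^2}^2 .$$

*Proof.* Fix a nonzero $\theta\in C_c^\infty(0,1)$. Let $P_n$ be the span of the odd extensions of $\theta(24ns-i)$, $n\le i<2n$. Every $p\in P_n$ is supported in $\frac1{24}\le|s|\le\frac1{12}$ and satisfies $\|p^{(j)}\|_2\le C_jn^j\|p\|_2$.

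The function $\hat p(z)/z$ is even and entire. Hence $\hat p(|\xi|)\xi/|\xi|$ is the Fourier transform of a real radial Schwartz field $K_\phi$. By the Paley–Wiener theorem, this field is supported in $|x|\le\frac1{12}$. Let $V_n$ be the image of $P_n$ under the injective linear map $p\mapsto\phi$.

Fourier inversion in polar coordinates gives
$$K_\phi(x)=\frac12\int_{\mathbb S^{d-1}}\omega\,(\mathcal Dp)(x\cdot\omega)\,d\omega,$$
where $\mathcal D$ is the one-dimensional Fourier multiplier $|z|^{d-1}$. Its convolution kernel is smooth away from the origin, so $|\phi|\le C\|p\|_2$ on $(0,\frac1{48})$. On the rest of the half-line,
$$\int_{1/48}^\infty\phi^2dr\le C\|K_\phi\|_2^2\le C\int|z|^{d-1}|\hat p(z)|^2dz\le Cn^{d-1}\|p\|_2^2 .$$
Thus $\|p\|_2^2\ge cn^{1-d}\|\phi\|_{L^2}^2$.

Finally, $\widehat{K_\phi}(z\mathbf e)=\hat p(z)\mathbf e$. The support of $p$ lies in an interval of length $\frac16\le\frac1{3\alpha}$, so Parseval's identity gives
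$$\alpha\sum_k|\hat p(\alpha k)|^2=\|p\|_2^2,\qquad \alpha\sum_{3\mid k}|\hat p(\alpha k)|^2=\tfrac13\|p\|_2^2,$$
$$\alpha\sum_{|k|>C_1n}|\hat p(\alpha k)|^2\le(2\pi C_1n)^{-2}\|p'\|_2^2 .$$
For large $C_1$ the last term is at most $\frac13\|p\|_2^2$. The frequencies in the statement therefore carry at least a third of the total. ∎

**The initial density.** Let $\sigma=0$ if $\nu=0$ and $\sigma=1$ if $\nu>0$, and suppose $\sum n^{d-1+2\sigma}a_n<\infty$. Put $\bar a_k=\sup\{n^{d-1}a_n:C_1n\ge k\}$. Then
$$\bar a_k\le\sum_{j\ge0:\ C_12^{j+1}\ge k}2^{(j+1)(d-1)}a_{2^j},\qquad\text{so}\qquad\sum_kk^{2\sigma}\bar a_k\le C\sum_j2^{j(d+2\sigma)}a_{2^j}<\infty .$$
Lemma 4.1, after adding a constant, gives a continuous periodic $g\ge1$ with
$$|\hat g(k)|^2\ge|k|^{2\sigma}n^{d-1}a_n\qquad\text{whenever }|k|\le C_1n,\ 3\nmid k. \tag{4.1}$$
Take a smooth $\chi\ge0$ supported in $[-5,5]^d$ and equal to one on $[-4,4]^d$. Set $u_0(x)=\chi(x)g(x_1)/Z$, where $Z$ normalizes the mass. Write $U=[0,1]^d$.

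*Proof of Theorem 2.2(b).* For the linear kernel, $X_t-X'_t=e^{-t}(X_0-X_0')$. Up to a translation, which does not affect $Q$, we have $u_t(x)=\alpha^du_0(\alpha x)$ with $\alpha=e^t$.

For $t\le\min(T,\log2)$, this density equals $\alpha^dg(\alpha x_1)/Z\ge1/Z$ on $[-2,2]^d$, and $U$ contains a full period in $x_1$. For $\phi\in V_n$, Parseval's identity, (4.1) and Lemma 4.2 give
$$\int_U|K_\phi*u_t|^2u_t\,dx\ge Z^{-3}\sum_k|\hat g(k)|^2|\widehat{K_\phi}(\alpha k\mathbf e)|^2\ge c\,a_n\|\phi\|_{L^2}^2 .$$
Hence $\lambda_n\ge ca_n$, and Section 4.1 completes the proof. ∎

*Proof of Theorem 2.3(b).* Let $G_t$ solve $\partial_tG=\nu\Delta G$ with $G_0(x)=g(x_1)/Z$. Define operators from $L^2(0,1)$ to $L^2([0,T]\times U;\mathbb R^d)$ by
$$A_0\phi=K_\phi*G_t,\qquad A_1\phi=K_\phi*u_t .$$
For $\phi\in V_n$,
$$\|A_0\phi\|^2=Z^{-2}\sum_k|\hat g(k)|^2|\widehat{K_\phi}(k\mathbf e)|^2\int_0^Te^{-8\pi^2\nu k^2t}dt\ge c\,a_n\|\phi\|^2_{L^2},$$
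because the time integral is at least $ck^{-2}$ for $k\neq0$. Thus $s_n(A_0)^2\ge ca_n$.

Next we show that the interaction is a lower-order perturbation. Take $\zeta\in C_c^\infty((-4,4)^d)$ equal to one on $[-1,2]^d$, and let $v=\zeta(u-G)$. Then $v_0=0$ and
$$(\partial_t-\nu\Delta)v=\zeta\operatorname{div}[u(K*u)]-2\nu\nabla\zeta\cdot\nabla(u-G)-\nu(\Delta\zeta)(u-G).$$
Both $u$ and $G$ belong to $L^2(0,T;H^1_{loc})$, so the right side is in $L^2([0,T]\times\mathbb R^d)$. By $L^2$ regularity for the heat equation, $v\in L^2(0,T;H^2)$.

On $U$ we have $(A_1-A_0)\phi=K_\phi*v_t$. Also, $L^2(0,1)$ embeds contractively in $L^2((0,1),r^{d-1}dr)$. Lemma 3.1 with $s=2$ and (A.2) give $\sum n^{d+3}s_n(A_1-A_0)^2<\infty$. Hence $s_n(A_1-A_0)^2=O(n^{-d-4})$.

By Section 4.1 we may assume $a_n\ge n^{-d-3}$. Then (A.1) gives, for large $n$,
$$s_n(A_1)\ge s_{2n}(A_0)-s_n(A_1-A_0)\ge c\sqrt{a_{2n}} .$$
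Since $u_0\ge1/Z$ near $U$, (A.3) shows that $u\ge c$ on $[0,T]\times U$. Therefore $\lambda_n\ge cs_n(A_1)^2\ge ca_{2n}$. The same bound holds for $\gamma_n$ by (2.3) and (3.1). ∎

### 4.3 The weighted space

A particle at the center of a spherical layer sees the radial oscillations of that layer with no cancellation over angles. Very little mass can sit near the center, which is why this does not help in the unweighted space. We arrange for certain distances to be explored only by this mass and by still smaller ones. The small mass then cancels in the quotient $Q(\phi)/\|\phi\|^2_{L^2_\rho}$.

*Proof of Theorem 2.2(c).* **Step 1: the layers.** For $j\ge1$, let $\ell_j=1000^{-j}$ and $z_j=(\ell_j/10)\mathbf e$. By dominated convergence, $\sum_k\min(a_k,a_n)\to0$ as $n\to\infty$. Lemma 4.1 therefore gives integers $n_1<n_2<\cdots$ and continuous 1-periodic functions $0\le g_j\le2^{-j}$ with
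$$|\hat g_j(k)|^2\ge\min(a_{|k|},a_{n_j})/\ell_j\qquad(3\nmid k). \tag{4.2}$$

Fix a nonzero continuous $\eta:\mathbb S^{d-1}\to[0,1]$ supported in $|\omega-\mathbf e|\le\frac1{10}$, and put $\bar\omega=\int\omega\eta(\omega)\,d\omega\neq0$. Fix a continuous $\chi:\mathbb R\to[0,1]$ supported in $[-6,-2]$ and equal to one on $[-5,-3]$. Define the $j$-th layer by
$$v_j(z_j+e^s\omega)=e^{-ds}\,\eta(\omega)\,\chi(s/\ell_j)\,g_j(s/\ell_j).$$
The sum $v=\sum_jv_j$ converges uniformly, so it is continuous with compact support. Every $y\in\operatorname{supp}v_i$ satisfies
$$1-7\ell_i\le|y|\le1-\ell_i,\qquad|y-\mathbf e|\le\tfrac18 . \tag{4.3}$$

We record two consequences. First,
$$|y-z_j|\notin[e^{-5\ell_j},e^{-3\ell_j}]\qquad\text{for }y\in\operatorname{supp}v_i,\ i\ne j. \tag{4.4}$$
Indeed, this distance is at most $1-999\ell_j$ if $i<j$, and at least $1-\ell_j$ if $i>j$.

Second, let $y$ lie in any layer and put $\tau=\ell_k/10$. Since $y_1\ge\frac78$, we have $|y-z_k|^2\le1-\frac74\tau+\tau^2\le(1-\tau/2)^2$. Thus
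$$|y-z_k|\le1-\ell_k/20. \tag{4.5}$$

**Step 2: the field near a center.** Let $J_j=[-5\ell_j,-4\ell_j]$. For $f\in L^2(J_j)$, extended by zero, and $t\in[0,\ell_j]$, define
$$S_{j,x}f(t)=\int f(\log|x-y|-t)\,\frac{x-y}{|x-y|}\,v(y)\,dy .$$
This operator from $L^2(J_j)$ to $L^2([0,\ell_j];\mathbb R^d)$ has integral kernel
$$(t,s)\mapsto-e^{d(s+t)}\int_{\mathbb S^{d-1}}\omega\,v(x+e^{s+t}\omega)\,d\omega .$$
Since $v$ is uniformly continuous, $x\mapsto S_{j,x}$ is continuous in operator norm.

At $x=z_j$, (4.4) shows that the kernel is $-\bar\omega\,g_j((s+t)/\ell_j)$. Both variables range over one period, so the singular values are $|\bar\omega|\ell_j|\hat g_j(k)|$, $k\in\mathbb Z$. At least $n$ integers satisfy $|k|\le n$ and $3\nmid k$. By (4.2), for every $n\in[n_j,n_{j+1})$ there is an $n$-dimensional space $W_n\subset L^2(J_j)$ on which $\|S_{j,z_j}f\|^2\ge|\bar\omega|^2\ell_ja_n\|f\|^2$.

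Only finitely many $n$ are involved for each $j$. By continuity, there is a ball $B_j$ centered at $z_j$, of radius at most $\ell_j/100$, such that
$$\|S_{j,x}f\|^2\ge\tfrac14|\bar\omega|^2\ell_ja_n\|f\|^2\qquad(x\in B_j,\ f\in W_n,\ n_j\le n<n_{j+1}). \tag{4.6}$$

Choose continuous functions $0\le\psi_j\le2^{-j}$ supported in $B_j$, with masses $\mu_j>0$ satisfying $\mu_{j+1}\le\mu_j/2$. Set
$$u_0=\frac1Z\Big(v+\sum_j\psi_j\Big),$$
where $Z$ normalizes the mass. This is a continuous density with compact support.

**Step 3: the Rayleigh quotient.** Let $n_j\le n<n_{j+1}$ with $\ell_j\le T$. For $f\in W_n$, put $\phi(r)=f(\log r)$. As before, $X_t-X_t'=e^{-t}(X_0-X_0')$. Hence only pairs at initial distance at least $e^{-5\ell_j}$ contribute to $Q(\phi)$ or to $\|\phi\|_{L^2_\rho}$.

By (4.3), such a pair has one point in a ball $B_k$ and the other in a layer $\operatorname{supp}v_i$. If $k<j$, their distance is at most $1-\ell_k/25\le1-40\ell_j$, by (4.5). If $k\ge j$ and $i<j$, it is at most $1-\ell_i+\ell_j$. Both bounds are less than $e^{-5\ell_j}$, so $k\ge j$ and $i\ge j$.

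Since $\int v_i\le C\ell_i$, integrating first in time gives
$$\|\phi\|^2_{L^2_\rho}\le\frac{\|f\|^2}T\,\mathbb P\big(|X_0-X_0'|\ge e^{-5\ell_j}\big)\le C\mu_j\ell_j\|f\|^2 .$$
For the numerator, keep only the particles starting in $B_j$ and the times $t\le\ell_j$. By (4.6),
$$Q(\phi)\ge\frac1{TZ^3}\int\psi_j(x)\|S_{j,x}f\|^2dx\ge c\,\mu_j\ell_ja_n\|f\|^2 .$$
The constants do not depend on $j$ or $n$. Hence $\gamma_n\ge ca_n$ for large $n$, and Section 4.1 completes the proof. ∎

## 5 Coercivity for measure-valued data

### 5.1 The obstruction

Write $S(x,r)$ for the sphere with center $x$ and radius $r$.

**Lemma 5.1.** *Suppose a probability measure $\mu$ vanishes on Borel sets of dimension at most $q$. Then, for $\mu$-almost every $x$, we have $\mu(S(x,r))=0$ for all $r>0$.*

*Proof.* A $k$-sphere is a sphere in an affine subspace of dimension $k+1$. Call it *minimal* if it has positive mass and all its lower-dimensional subspheres are null. Necessarily $k\ge q+1$.

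Two distinct minimal spheres of the same dimension meet in a lower-dimensional sphere, a point, or the empty set. Their intersection is null, so there are only countably many minimal spheres.

If $S(x,r)$ has positive mass, it contains a minimal $k$-sphere, and $x$ is equidistant from all points of that $k$-sphere. The set of such equidistant points is an affine subspace of dimension $d-k-1\le d-q-2\le q$. Thus $x$ lies in a fixed countable union of null sets. ∎

*Proof of Theorem 2.4(a).* Suppose $w$ satisfies the inequality, and fix $\psi\in C_c^\infty(I)$. Apply the inequality to $\psi(r)\cos kr$ and $\psi(r)\sin kr$, and add:
$$\int\psi^2dw\le\frac1T\int_0^T\!\!\int\Big|\int e^{ik|x-y|}\psi(|x-y|)\frac{x-y}{|x-y|}\,du_t(y)\Big|^2du_t(x)\,dt .$$
By Lemma 5.1, for almost every $(t,x)$, each component of the inner integral is the Fourier transform in $k$ of an atomless finite measure on $\mathbb R$.

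Average over $k\in[-M,M]$ and let $M\to\infty$. Wiener's lemma (Appendix A.1) and dominated convergence give $\int\psi^2dw=0$. Since $\psi$ is arbitrary, $w=0$. ∎

*Proof of Theorem 2.4(c).* The first claim uses the projection argument familiar from maximal correlation [5]. Fix $t$, and put $H=K_\phi(X_t-X_t')$ and $h=K_\phi*u_t$. Since $K_\phi$ is odd, $\mathbb Eh(X_t)=0$ and $\mathbb E[H\mid X_t']=-h(X_t')$. Hence $Y=h(X_t)-h(X_t')$ satisfies
$$\mathbb E[H\cdot Y]=\mathbb E|Y|^2=2\,\mathbb E|h(X_t)|^2 .$$
The Cauchy–Schwarz inequality gives $2\mathbb E|h(X_t)|^2\le\mathbb E|H|^2$. Now average in $t$.

For the second claim, take $\phi=\mathbf 1_{(0,r]}$, which is nonzero in $L^2_\rho$ for atomless data. Then
$$Q(\phi)\le\sup_{t,x}u_t(\overline B(x,r))\,\|\phi\|^2_{L^2_\rho}.$$
The supremum tends to zero as $r\to0$. Otherwise, tightness and weak continuity of $(u_t)_{t\le T}$ would produce an atom at some time. ∎

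### 5.2 A well-posed problem without atoms

We put most of the mass on a small sphere and the rest on its axis. This arrangement is modeled on Lenz's construction for the unit distance problem [6]. The key point here is that every radial interaction preserves it.

*Proof of Theorem 2.4(b).* Write $\mathbb R^d=E\oplus F$ orthogonally, with $\dim F=q\ge1$. Let $\sigma$ be the uniform law on the sphere of radius $a$ about the origin in $E$. This sphere has dimension $d-q-1\ge q$. Let $\eta$ be the law on $F$ with density proportional to $(1+|z|)^{-q-1}$. Set
$$u_0=(1-\varepsilon)\sigma+\varepsilon\eta .$$
Put $\Lambda=e^{LT}$, and take $a\le1$ so small that $\theta=\Lambda a/r_0<\frac12$.

**The solution.** The flow $\Phi_t$ of $-K*u_t$ is bi-Lipschitz with constant $\Lambda$. This gives $u_t(B(x,r))\le Cr^q$.

By uniqueness, $\Phi_t$ commutes with the orthogonal group of $E$. It therefore preserves the fixed subspace $F$, and it maps the sphere, a single orbit, to another orbit. Thus
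$$u_t=(1-\varepsilon)\sigma_t+\varepsilon\eta_t,$$
where $\eta_t$ is carried by $F$, and $\sigma_t$ is uniform on a sphere parallel to $E$ with center $z_t\in F$ and radius $a_t$. The Lipschitz bound gives $a_t^2+|z_t-\Phi_t(0)|^2\le\Lambda^2a^2$.

The restriction of $\Phi_t$ to $F$ is a bi-Lipschitz bijection. Hence $\eta_t$ has a density comparable to $(1+|z-z_t|)^{-q-1}$, with constants depending only on $\Lambda$ and $q$.

**The exploration measure.** A point $x\in F$ has the same distance
$$r_t(x)=\big(a_t^2+|x-z_t|^2\big)^{1/2}$$
to every point of the sphere. Let $\pi_t$ be the law of $r_t(x)$ under $\eta_t$. Since $a_t<r_0/2$, its density is comparable to $r^{-2}$ on $[r_0,\infty)$.

Let $\pi_t'$ be the law of $|x-x'|$ under $\eta_t\otimes\eta_t$. The convolution of $(1+|z|)^{-q-1}$ with itself is at most $C(1+|z|)^{-q-1}$. Hence $\pi'_t\le C_*\pi_t$ on $[r_0,\infty)$, where $C_*$ depends only on $\Lambda,q,r_0$.

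Distances within the sphere are less than $r_0$. On $[r_0,\infty)$, the law $\rho_t$ of $|X_t-X_t'|$ is therefore $2\varepsilon(1-\varepsilon)\pi_t+\varepsilon^2\pi_t'$. This proves the claim about $\rho$. With $P_t=\int\phi^2d\pi_t$, it also gives
$$\int\phi^2d\rho_t\le(2\varepsilon+C_*\varepsilon^2)P_t. \tag{5.1}$$

**The quadratic form.** For $x\in F$, symmetry gives
$$K_\phi*\sigma_t(x)=\phi(r_t(x))\,\frac{x-z_t}{r_t(x)} .$$
Thus $\|K_\phi*\sigma_t\|^2_{L^2(\eta_t)}\ge(1-\theta^2)P_t$. Jensen's inequality gives $\|K_\phi*\eta_t\|^2_{L^2(\eta_t)}\le C_*P_t$. For small $\varepsilon$, keeping only the particles on $F$,
$$\int|K_\phi*u_t|^2du_t\ge\varepsilon\Big[(1-\varepsilon)\sqrt{1-\theta^2}-\varepsilon\sqrt{C_*}\Big]^2P_t. \tag{5.2}$$
The ratio of the coefficients in (5.2) and (5.1) tends to $\frac12$ as $\varepsilon,a\to0$. Choose these parameters so that the ratio exceeds $\frac12-\delta$, and average in $t$. The upper bound is part (c). ∎

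## 6 Ill-posedness in computational practice

On any $n$-dimensional hypothesis space, (2.2) bounds the smallest generalized eigenvalue of the normal matrix by $\lambda_n$ or $\gamma_n$, according to the norm used. Under Assumption 2.1 with $\nu>0$, it is $o(n^{-d-2})$ for every choice of basis and for both norms. This is consistent with the experiments in [10, Section 5], since the weight can still help for a given solution or at a fixed $n$.

A different loss functional cannot remove the dependence on $d$. Suppose we observe the complete paths on $[0,T]$ of
$$dX_t^i=-(K_\phi*\mu_t^N)(X_t^i)\,dt+\sqrt{2\nu}\,dB_t^i,\qquad\mu_t^N=\frac1N\sum_{j=1}^N\delta_{X_t^j},$$
with independent initial positions of law $u_0$. Denote their law by $\mathbb P_\phi$.

**Corollary 6.1.** *Let $\nu>0$, $s>\frac12$ and $\mathcal F_s=\{\phi\in C_c^\infty(1,2):\|\phi\|_{H^s}\le1\}$. For every $u_0$ satisfying Assumption 2.1,*
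$$\lim_{N\to\infty}N^{\frac{2s}{2s+d+3}}\,\inf_{\hat\phi}\sup_{\phi\in\mathcal F_s}\mathbb E_\phi\|\hat\phi-\phi\|^2_{L^2(1,2)}=\infty .$$

*Proof.* Let $u$, $Q$ and $\lambda_n$ correspond to the true kernel zero. We first show that, when $\|\phi\|_\infty$ is below a threshold independent of $N$,
$$\mathrm{KL}(\mathbb P_\phi\|\mathbb P_0)\le2NTQ(\phi)/\nu+1. \tag{6.1}$$

We use the exponential-moment method of relative entropy estimates, as in [8]. By Girsanov's theorem, the divergence equals $\mathbb E_\phi H$, where
$$H=\frac1{4\nu}\sum_i\int_0^T|K_\phi*\mu_t^N(X_t^i)|^2dt .$$
The entropy inequality $2\mathbb E_\phi H\le\mathrm{KL}+\log\mathbb E_0e^{2H}$ gives $\mathrm{KL}\le\log\mathbb E_0e^{2H}$. Define $H_1$ and $H_2$ by replacing $\mu^N_t$ with $u_t$ and with $\mu_t^N-u_t$, respectively. Since $H\le2H_1+2H_2$,
$$\mathrm{KL}\le\tfrac12\log\mathbb E_0e^{8H_1}+\tfrac12\log\mathbb E_0e^{8H_2}.$$

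Under $\mathbb P_0$, $8H_1$ is a sum of $N$ independent variables in $[0,1]$, each with mean $2TQ(\phi)/\nu$. So the first term is at most $2NTQ(\phi)/\nu$. By Jensen's inequality,
$$\mathbb E_0e^{8H_2}\le\sup_{t\le T}\mathbb E_0\exp\Big(\frac{2TN}\nu\big|K_\phi*(\mu_t^N-u_t)(X_t^1)\big|^2\Big).$$
Given $X_t^1$, the vector $NK_\phi*(\mu_t^N-u_t)(X_t^1)$ is a sum of $N-1$ independent centered terms and one fixed term, all bounded by $2\|\phi\|_\infty$. Hoeffding's inequality bounds the last expectation by $2$ for small $\|\phi\|_\infty$. This proves (6.1).

Next, take the span of $2n$ disjoint translates in $(1,2)$ of a smooth bump rescaled to width $1/(2n)$. Its elements satisfy $\|\phi\|_{H^s}\le Cn^s\|\phi\|_2$ and $\|\phi\|_\infty\le C\sqrt n\|\phi\|_2$. It has an $n$-dimensional subspace orthogonal to the first $n$ eigenfunctions, and on this subspace $Q(\phi)\le\lambda_n\|\phi\|_2^2$.

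The ball of radius $cn^{-s}$ in this subspace lies in $\mathcal F_s$. By a volume argument, it contains $2^n$ points at mutual distances at least $cn^{-s}/2$. Their sup norms tend to zero because $s>\frac12$.

Fix $\delta>0$ and let $n=\lceil\delta N^{1/(2s+d+3)}\rceil$. Theorem 2.3(a) gives $\lambda_n=o(n^{-d-2})$. By (6.1), all these hypotheses have divergence $o(n)$ from $\mathbb P_0$. For large $N$, Fano's inequality bounds the minimax risk below by $c'n^{-2s}$, with $c'$ independent of $\delta$. Let $N\to\infty$ and then $\delta\to0$. ∎

We do not claim a matching upper bound. The corollary shows that the dimension-free rate for many independent samples of a fixed system [16] does not carry over to one large system with a bounded, compactly supported initial density.

## Appendix A

### A.1 Review of singular values and Fourier coefficients

For bounded operators, Ky Fan's inequality states that
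$$s_{2n-1}(A+B)\le s_n(A)+s_n(B). \tag{A.1}$$
For every orthonormal basis $(e_n)$ of the domain and every $m\ge0$,
$$\sum_nn^ms_n(A)^2\le\sum_nn^m\|Ae_n\|^2 . \tag{A.2}$$
Indeed, optimality of the truncated singular value decomposition gives $\sum_{n>M}s_n(A)^2\le\sum_{n>M}\|Ae_n\|^2$ for all $M\ge0$. Summation by parts then gives (A.2).

Wiener's lemma states that, for a finite complex measure $\mu$ on $\mathbb R$,
$$\lim_{M\to\infty}\frac1{2M}\int_{-M}^M|\hat\mu|^2=\sum_r|\mu(\{r\})|^2 .$$

**Theorem A.1 (de Leeuw, Katznelson and Kahane [4]).** *There is an absolute constant $C$ with the following property. For every $c\in\ell^2(\mathbb Z)$, some continuous 1-periodic complex function $h$ satisfies $\|h\|_\infty\le C\|c\|_{\ell^2}$ and $|\hat h(k)|\ge|c_k|$ for all $k$.*

### A.2 Gaussian bounds

**Lemma A.2.** *Let $\nu>0$ and let Assumption 2.1 hold. Put $h_t=e^{\nu t\Delta}u_0$ and $\beta=1/(4\nu T)$. For every $\theta\in(0,1)$,*
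$$c_\theta h_t^{1/\theta}\le u_t\le C_\theta h_t^\theta\qquad(0<t\le T). \tag{A.3}$$
*In particular, $u_t(x)\le Ce^{-0.9\beta|x|^2}$ for $t\le T$, and $u_t(x)\ge ce^{-1.1\beta|x|^2}$ for $0.99T\le t\le T$.*

*Proof.* With $b=K*u$, the equation reads $\partial_tu=\nu\Delta u+b\cdot\nabla u+(\operatorname{div}b)u$. Both $b$ and $\operatorname{div}b$ are bounded and Lipschitz in $x$. The Feynman–Kac and Girsanov formulas give
$$u_t(x)=\mathbb E[fW],\qquad f=u_0(x+\sqrt{2\nu}B_t).$$
Here $W>0$, and $\mathbb EW^p\le C_p$ for every real $p$, uniformly in $x$ and $t\le T$.

Since $f$ is bounded, Hölder's inequality gives $\mathbb E[fW]\le C(\mathbb Ef)^\theta$ and
$$\mathbb Ef=\mathbb E\big[(fW)^\theta f^{1-\theta}W^{-\theta}\big]\le C(\mathbb E[fW])^\theta .$$
As $\mathbb Ef=h_t(x)$, this proves (A.3).

Because $u_0$ is bounded with compact support, $h_t(x)\le Ce^{-0.95\beta|x|^2}$ on $[0,T]$ and $h_t(x)\ge ce^{-1.05\beta|x|^2}$ on $[0.99T,T]$. Take $\theta=0.96$. ∎
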